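# A short proof of global convergence for a nonmonotone trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof that the gradients generated by the nonmonotone trust-region method of Ahookhosh and Amini tend to zero. The objective is continuously differentiable and bounded below, the model Hessians are bounded, and the steps achieve a fraction of the Cauchy decrease. In addition, the gradient is either Lipschitz between consecutive iterates or uniformly continuous on the initial level set. Both alternatives hold in the setting of the original proof, and the first is automatic for secant updates. An example shows that they cannot both be dropped. The proof shows that the accepted predicted reductions are summable and that they control every decrease of the squared gradient norm, or of a substitute for it. Two telescoping sums then replace the backward induction and the interlaced subsequences of the earlier analysis.

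**Keywords** Unconstrained optimization · Trust-region methods · Nonmonotone technique · Global convergence

## 1 Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in\mathbf R^n,$$

where $f$ has a continuous gradient $g$. At an iterate $x_k$, with $f_k=f(x_k)$ and $g_k=g(x_k)$, a trust-region method finds an approximate solution $d_k$ of

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12 d^TB_kd,\qquad \|d\|\le\delta_k. \tag{1}$$

Here $B_k$ is symmetric and the norm is Euclidean. A monotone method accepts the step if $f_k-f(x_k+d_k)$ is at least a fixed fraction of the predicted reduction

$$p_k=m_k(0)-m_k(d_k).$$

Nonmonotone methods replace $f_k$ in this test by a larger reference value. For line searches, Grippo, Lampariello and Lucidi [7] used

$$F_k=\max_{0\le j\le m(k)}f_{k-j},\qquad m(0)=0,\quad 0\le m(k)\le\min\{m(k-1)+1,N\}. \tag{2}$$

Deng, Xiao and Zhou [4] brought the idea to trust regions, and Toint [17] developed it further. Ahookhosh and Amini [1] proposed the intermediate value

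$$R_k=\eta_kF_k+(1-\eta_k)f_k. \tag{3}$$

Their main result [1, Theorem 11] is that the resulting method satisfies $\|g_k\|\to0$. Its proof, which Ahookhosh and Ghaderi [2] follow for related methods, has two laborious parts.

- To show that $F_k$ and $f_k$ have the same limit, it runs the backward induction of [7] through the memory window. This uses an extra bound $\|d_k\|\le c\|g_k\|$ and the uniform continuity of $f$.
- To pass from $\liminf\|g_k\|=0$ to $\lim\|g_k\|=0$, it interlaces a subsequence of large gradients with one of small gradients. It then analyses the ratio a second time to show that the method is monotone between them.

The interlacing argument goes back to Thomas [16]; see [3, Theorem 6.4.6]. The usual alternative, due to Shultz, Schnabel and Byrd [14], follows the iterates until they leave a ball; see [9, Theorem 4.6]. The recent treatment by Rieussec and Bastin [12, Theorem 2.4] still refers to these two textbook proofs for this step. Streamlined analyses of other nonmonotone methods are given by Grapiglia and Sachs [6] for line searches and by Ding, Tran and Vicente [5] for direct search.

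Our proof needs no backward induction, interlacing or exit times. Let $a_k=p_k$ if step $k$ is accepted, and $a_k=0$ otherwise. When $g$ is Lipschitz, we show that

$$\sum_k a_k<\infty,\qquad \liminf_{k\to\infty}\|g_k\|=0,\qquad \|g_k\|^2-\|g_{k+1}\|^2\le Ca_k .$$

Summing the third relation gives $\|g_k\|^2\le C\sum_{j\ge k}a_j\to0$.

The first relation adapts an estimate of Ulbrich [18] for reference values built from weighted means. The second is proved by the classical argument of Powell [11]; see also Moré [8]. The third takes one line, and it is the simplification over a proof assembled from these known tools. Passing to a power of a function to make its variation integrable is a familiar device for lemmas of Barbalat type [15], but we have not seen it used for trust-region methods.

Section 2 states the algorithm and proves summability. Section 3 proves the main theorem and then adds two supplements. Section 4 gives two examples concerning the hypotheses, and Section 5 concludes.

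## 2 Algorithmic framework

The following is the method of [1], with stopping tolerance zero.

**Algorithm 1**

**Step 0.** Choose $x_0$, a symmetric $B_0$, $\delta_0>0$, an integer $N\ge0$, and constants $0<\mu_1\le\mu_2<1$, $0<\gamma_1\le\gamma_2<1$ and $0\le\eta_{\max}<1$. Put $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Find an approximate solution $d_k$ of (1) with $\|d_k\|\le\delta_k$.

**Step 3.** Choose $\eta_k\in[0,\eta_{\max}]$, form $R_k$ from (2) and (3), and let
$$\hat\rho_k=\frac{R_k-f(x_k+d_k)}{p_k}.$$
Put $x_{k+1}=x_k+d_k$ if $\hat\rho_k\ge\mu_1$, and $x_{k+1}=x_k$ otherwise.

**Step 4.** Choose a symmetric $B_{k+1}$ and
$$\delta_{k+1}\in\begin{cases}[\delta_k,\infty),&\hat\rho_k\ge\mu_2,\\ [\gamma_2\delta_k,\delta_k),&\mu_1\le\hat\rho_k<\mu_2,\\ [\gamma_1\delta_k,\gamma_2\delta_k],&\hat\rho_k<\mu_1.\end{cases}$$
Increase $k$ by one and return to Step 1.

A finite run ends at a stationary point, so all statements below concern an infinite run, in which $g_k\neq0$ for every $k$. Let $S=\{k:\hat\rho_k\ge\mu_1\}$ be the set of successful iterations. Thus $a_k=p_k$ for $k\in S$, and $a_k=0$ for $k\notin S$.

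We use the two basic assumptions of [1].

**(H1)** $f$ is continuously differentiable, and it is bounded below on $L(x_0)=\{x:f(x)\le f_0\}$.

**(H2)** There is $M>0$ such that $\|B_k\|\le M$ for all $k$.

As in [1, Remark 2], Step 2 is required to give $p_k\ge\beta\|g_k\|\min\{\delta_k,\|g_k\|/\|B_k\|\}$ for a fixed $\beta\in(0,1)$, where the quotient is $+\infty$ if $B_k=0$. Under (H2), this implies

$$p_k\ge\beta\|g_k\|\min\{\delta_k,\|g_k\|/M\}>0. \tag{4}$$

**Lemma 1** *Under (H1) and (H2), the iterates lie in $L(x_0)$ and $\sum_k a_k<\infty$.*

*Proof* We have $f_k\le R_k\le F_k$. Whether or not step $k$ is accepted,

$$f_{k+1}\le R_k-\mu_1a_k. \tag{5}$$

Hence $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k$. It follows that $f_k\le F_k\le f_0$, so $x_k\in L(x_0)$ and $\{F_k\}$ is bounded below.

With $\theta=1-\eta_{\max}\in(0,1]$ and $\sigma=\mu_1$, (5) gives

$$f_{j+1}\le(1-\theta)F_j+\theta f_j-\sigma a_j\qquad\text{for all }j. \tag{6}$$

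Fix $k$. For $j\ge k$ we have $F_j\le F_k$, and so

$$F_k-f_{j+1}\ge\theta(F_k-f_j)+\sigma a_j .$$

Since $F_k-f_k\ge0$, this yields $F_k-f_{k+1+i}\ge\theta^i\sigma a_k$ for all $i\ge0$. The number $F_{k+N+1}$ is one of $f_{k+1},\dots,f_{k+N+1}$. Therefore

$$\theta^N\sigma a_k\le F_k-F_{k+N+1}.$$

The right-hand sides telescope, and their sum is at most $(N+1)(f_0-\inf_kF_k)<\infty$. □

## 3 Convergence analysis

We first obtain [1, Theorem 10].

**Theorem 2** *Under (H1) and (H2), $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* Otherwise there is $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$, and (4) gives $p_k\ge\beta\epsilon\min\{\delta_k,\epsilon/M\}$. By Lemma 1,

$$\sum_{k\in S}\delta_k<\infty. \tag{7}$$

In particular, $\{x_k\}$ is bounded. By the mean value theorem,

$$f(x_k+d_k)-m_k(d_k)\le\delta_k\Big[\max_{\|d\|\le\delta_k}\|g(x_k+d)-g_k\|+\tfrac12M\delta_k\Big].$$

As $g$ is uniformly continuous on bounded sets, there is $r\in(0,\epsilon/M]$ such that the bracket is at most $(1-\mu_2)\beta\epsilon$ whenever $\delta_k\le r$. For such $k$,

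$$f(x_k+d_k)\le m_k(d_k)+(1-\mu_2)p_k=f_k-\mu_2p_k\le R_k-\mu_2p_k,$$

so $\delta_{k+1}\ge\delta_k$. Since $\delta_{k+1}\ge\gamma_1\delta_k$ in every case, we get $\delta_k\ge\min\{\delta_0,\gamma_1r\}$ for all $k$. By (7), $S$ is then finite. But this forces $\delta_{k+1}\le\gamma_2\delta_k$ for all large $k$, contradicting the lower bound. □

The next lemma replaces the interlacing argument. Its main case is $u_k=\|g_k\|$.

**Lemma 3** *Assume (H1) and (H2). If a constant $L>0$ and numbers $u_k$ satisfy*

$$0\le u_k\le\|g_k\|,\qquad u_k-u_{k+1}\le L\|x_{k+1}-x_k\|$$

*for all $k$, then $u_k\to0$.*

*Proof* Let $C=\max\{2L,M\}/\beta$. We claim that $u_k^2-u_{k+1}^2\le Ca_k$. This is clear if $u_{k+1}\ge u_k$. Otherwise $x_{k+1}\ne x_k$, so $k\in S$, and (4) gives

$$u_k^2-u_{k+1}^2\le u_k\min\{2(u_k-u_{k+1}),\,u_k\}\le\|g_k\|\min\{2L\delta_k,\|g_k\|\}\le Ca_k .$$

Summing, we have $u_k^2\le u_i^2+C\sum_{j\ge k}a_j$ for every $i>k$. By Theorem 2, $\liminf_i u_i=0$. Hence $u_k^2\le C\sum_{j\ge k}a_j$, which tends to zero by Lemma 1. □

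We can now prove the main theorem.

**Theorem 4** *Assume (H1) and (H2). Then every limit point of $\{x_k\}$ is stationary. Moreover,*

$$\lim_{k\to\infty}\|g_k\|=0$$

*if either of the following holds:*

**(A)** *there is $L>0$ such that $\|g_{k+1}-g_k\|\le L\|x_{k+1}-x_k\|$ for all $k$;*

**(B)** *$g$ is uniformly continuous on $L(x_0)$.*

*Proof* Under (A), apply Lemma 3 to $u_k=\|g_k\|$.

For the other assertions, take $u_k=\inf_{j\ge0}\{\|g_j\|+\|x_k-x_j\|\}$. The choice $j=k$ and the triangle inequality show that Lemma 3 applies with $L=1$. So there are indices $j(k)$ with

$$g_{j(k)}\to0,\qquad x_k-x_{j(k)}\to0.$$

By continuity, $g$ vanishes at every limit point of $\{x_k\}$. Under (B) we also have $g_k-g_{j(k)}\to0$, and hence $g_k\to0$. □

The infimum in this proof is the standard Pasch–Hausdorff envelope [13, Chapter 9].

*Remark 5* Theorem 11 of [1] lists only (H1) and (H2). Conditions (A) and (B) do not weaken that result, for the following reasons.

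- The proof in [1] needs uniform control of $g$, both in its Lemma 3 and in its equation (34). This is supplied by [1, Remark 1], where $f$ is twice continuously differentiable and $L(x_0)$ is bounded, so that $g$ is Lipschitz on a convex set containing $L(x_0)$. Then (A) and (B) both hold.
- In [1], Step 4 calls for an unspecified quasi-Newton update. If the update satisfies the secant equation $B_{k+1}(x_{k+1}-x_k)=g_{k+1}-g_k$, then (H2) gives (A) with $L=M$. In this case (H1) and (H2) alone suffice.
- For arbitrary bounded matrices $B_k$, even exact Hessians, (H1) and (H2) alone do not imply $\|g_k\|\to0$. See Example 8.

The proof in [1] also relies, through its Corollary 8, on the following assumption, which we have not used.

**(H3)** There is $c>0$ such that $\|d_k\|\le c\|g_k\|$ for all $k$.

The two remaining results of this section are supplements to the main proof. Step 0 of [1] requires $\eta_{\max}<1$, but the discussion preceding it also allows $\eta_{\max}=1$. Under the assumptions used in [1], this case reduces to the one already treated.

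**Corollary 6** *Allow any $\eta_k\in[0,1]$ in Algorithm 1. Assume (H1)–(H3), and let $g$ be Lipschitz with constant $L$ on a convex set containing $L(x_0)$. Then $\|g_k\|\to0$.*

*Proof* The condition $\eta_{\max}<1$ was used only to obtain (6) with some $\theta\in(0,1]$ and $\sigma>0$. In particular, (5) and the inclusion $x_k\in L(x_0)$ remain valid.

By (4) and (H3), $p_k\ge\kappa\|d_k\|^2$, where $\kappa=(\beta/c)\min\{1,1/(cM)\}$. For $k\in S$, the Lipschitz condition gives $f_{k+1}\le m_k(d_k)+\frac12(L+M)\|d_k\|^2$. With $D=(L+M)/(2\kappa)$, we therefore have, for all $k$,

$$f_{k+1}\le f_k+Da_k,\qquad f_{k+1}\le F_k-\mu_1a_k .$$

Combine these inequalities with weights $\theta=\mu_1/(2D+2\mu_1)$ and $1-\theta$. The result is (6) with $\sigma=\mu_1/2$. Since (A) holds, the preceding proofs apply unchanged. □

Lemma 1 also gives second-order convergence in the sense of [1, Theorem 13]. We restore a minus sign missing from assumption (H4) there. We also state two hypotheses that its statement does not list: one ensures that limit points exist, and the other ties $B_k$ to the Hessian.

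**Corollary 7** *Assume (H1) and (H2). Let $f$ be twice continuously differentiable, let $L(x_0)$ be bounded, and let $\|B_k-\nabla^2f(x_k)\|\to0$. Suppose that $p_k\ge-c_3\lambda_{\min}(B_k)\delta_k^2$ for some $c_3>0$ and all $k$. Then $\{x_k\}$ has a stationary limit point at which the Hessian is positive semidefinite.*

*Proof* All limit points are stationary by Theorem 4. Suppose that none has a positive semidefinite Hessian. By compactness, there is $\epsilon>0$ such that $\lambda_{\min}(B_k)\le-\epsilon$, and hence $p_k\ge c_3\epsilon\delta_k^2$, for all large $k$. Taylor's theorem gives

$$f(x_k+d_k)-m_k(d_k)\le\tfrac12\delta_k^2\max_{\|d\|\le\delta_k}\|\nabla^2f(x_k+d)-B_k\|.$$

There is thus $r>0$ such that the right side is at most $(1-\mu_2)p_k$ whenever $k$ is large and $\delta_k\le r$. As in Theorem 2, the radii are bounded away from zero, and so are the $p_k$. By Lemma 1, $S$ is finite. Then $\delta_k\to0$, a contradiction. □

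## 4 Two examples

In both examples, $n=1$, $B_k=0$, $\mu_1=1/4$, $\mu_2=3/4$ and $\gamma_1=\gamma_2=1/2$. The subproblem is solved exactly, so $d_k=-\delta_k\operatorname{sign}g_k$ and $p_k=|g_k|\delta_k$. A sequence of such steps is a run of the method provided that

$$\tfrac14\le\hat\rho_k<\tfrac34,\qquad \tfrac12\le\delta_{k+1}/\delta_k<1\qquad\text{for all }k. \tag{8}$$

*Example 8* (Conditions (A) and (B) cannot both be dropped.) Let $N=0$, $\delta_k=1/(k+1)$, $x_0=0$ and $x_{k+1}=x_k+\delta_k$, so that $x_k\to\infty$. Put $s_k=1$ if $k+1$ is a perfect square, and $s_k=\delta_k$ otherwise. Then $\sum_ks_k\delta_k<\infty$.

Choose a smooth positive function $h$ on $\mathbf R$ that equals $s_k$ near $x_k$ and satisfies

$$\int_{x_k}^{x_{k+1}}h(t)\,dt=\tfrac12s_k\delta_k .$$

Such a function can be built one interval at a time, with narrow plateaus at the endpoints, because the $x_k$ have no finite accumulation point.

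The function $f(x)=\int_x^\infty h(t)\,dt$ is smooth and positive, with $g_k=-s_k$ and $f''(x_k)=0=B_k$. We have $\hat\rho_k=1/2$, so (8), (H1) and (H2) hold. Nevertheless, $|g_k|=1$ infinitely often. Patel and Berahas [10] give related constructions for gradient descent.

*Example 9* (Assumption (H3) cannot be dropped from Corollary 6.) Let $f(x)=x^2/2$, $\eta_k=1$, $N=1$ and $m(k)=\min\{k,1\}$. With $v_j=2^{-j}$, put

$$x_{2j}=2+v_j,\qquad x_{2j+1}=-v_j,\qquad \delta_{2j}=2+2v_j,\qquad \delta_{2j+1}=2+\tfrac32v_j .$$

The radii decrease strictly and lie in $(2,4]$. Since $R_{2j}=R_{2j+1}=f(x_{2j})$,

$$\hat\rho_{2j}=\frac1{2+v_j},\qquad \hat\rho_{2j+1}=\frac{8+3v_j}{16+12v_j}.$$

Both ratios lie in $[1/3,1/2)$, so (8) holds. Every hypothesis of Corollary 6 other than (H3) is satisfied, yet $g_{2j}\to2$.

## 5 Conclusions

The global convergence of the method of Ahookhosh and Amini follows from the classical lower bound on the radius and two telescoping sums. The weight that $R_k$ places on the current function value makes the accepted predicted reductions summable. Under (A), the Cauchy decrease then bounds $\|g_k\|^2$ by a multiple of the tail of that series. The same estimate, applied to a Lipschitz envelope, covers (B). For $\eta_{\max}<1$, neither (H3) nor a bounded level set is needed for first-order convergence. We have not revisited the statements of [1] on local maximizers and local rates.

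## References

1. Ahookhosh, M., Amini, K.: An efficient nonmonotone trust-region method for unconstrained optimization. Numer. Algorithms **59**, 523–540 (2012)
2. Ahookhosh, M., Ghaderi, S.: Two globally convergent nonmonotone trust-region methods for unconstrained optimization. arXiv:1501.02011 (2015)
3. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
4. Deng, N.Y., Xiao, Y., Zhou, F.J.: Nonmonotonic trust region algorithm. J. Optim. Theory Appl. **76**, 259–285 (1993)
5. Ding, A., Tran, T.H., Vicente, L.N.: Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. arXiv:2609.11567 (2026)
6. Grapiglia, G.N., Sachs, E.W.: A generalized worst-case complexity analysis for non-monotone line searches. Numer. Algorithms **87**, 779–796 (2021)
7. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
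8. Moré, J.J.: Recent developments in algorithms and software for trust region methods. In: Mathematical Programming: The State of the Art, pp. 258–287. Springer, Berlin (1983)
9. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
10. Patel, V., Berahas, A.S.: Gradient descent in the absence of global Lipschitz continuity of the gradients. arXiv:2210.02418 (2022)
11. Powell, M.J.D.: Convergence properties of a class of minimization algorithms. In: Nonlinear Programming 2, pp. 1–27. Academic Press, New York (1975)
12. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202 (2026)
13. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
14. Shultz, G.A., Schnabel, R.B., Byrd, R.H.: A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties. SIAM J. Numer. Anal. **22**, 47–67 (1985)
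15. Tao, G.: A simple alternative to the Barbalat lemma. IEEE Trans. Autom. Control **42**, 698 (1997)
16. Thomas, S.W.: Sequential estimation techniques for quasi-Newton algorithms. Ph.D. thesis, Cornell University (1975)
17. Toint, Ph.L.: Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints. Math. Program. **77**, 69–94 (1997)
18. Ulbrich, M.: Nonmonotone trust-region methods for bound-constrained semismooth equations with applications to nonlinear mixed complementarity problems. SIAM J. Optim. **11**, 889–917 (2001)
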